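# How Rough Can the Domain Be? Geometric Limits of Neural Operator Approximations of Structured Families of BSDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Furuya and Kratsios proved that neural operators (NOs) of polynomial size approximate structured families of non-Markovian BSDEs stopped on leaving a smooth domain. Their error is the expected supremum, along the path, of the errors in $Y$ and $Z$. We determine how far smoothness can be relaxed, for Brownian reference dynamics, small data, and bounded Dirichlet-regular domains in dimension $d\ge3$.

On a Lipschitz domain with connected boundary, their NOs attain every accuracy. Polynomial scaling, required of both the network's size and the Hölder seminorm of its output gradient, holds *if and only if* the unit normal belongs to $W^{s,1}$ for some $s>0$. On $C^1$ domains the required size can grow arbitrarily fast. This holds for finite-rank layers with unrestricted weights, and for the full architecture if weight magnitudes and wavelet levels are also counted.

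A single purely unrectifiable boundary patch makes the error of every such NO infinite. When the non-Markovian factor vanishes, we find the exact threshold: finite error is attainable on all horizons if and only if the truncated exit times are $L^1$-Lipschitz in the starting point.

## 1. Introduction

General operators can require NOs of exponential size [LS], so polynomial scaling must come from structure. Furuya and Kratsios [FK] found such structure in families of BSDEs with a random terminal time. Their network solves a semilinear Dirichlet problem, and a stochastic adapter converts its output into the pair $(Y,Z)$. We study what this programme demands of the domain.

### 1.1 The Landscape: Boundary Regularity vs. Pathwise Accuracy

#### 1.1.1 Well-Understood Regime: Bounded Gradients or Energy Norms

The stochastic theorem of [FK] is stated on $C^1$ domains. It assumes an approximation of the PDE solutions in $C^1(\overline D)$, which [FK] construct for smooth boundaries. Classical strong approximation of stopped BSDEs also relies on bounded gradients, obtained in [BM] from piecewise smoothness and an exterior sphere condition. The exit-time estimates of [BGG] assume that a signed distance to the boundary is an Itô process. NO rates on polytopes are known [MS], but they do not control gradients along paths.

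#### 1.1.2 The Gap: What Happens When the Gradient Is Unbounded?

One re-entrant edge rules out approximation in $C^1(\overline D)$. It need not rule out approximation of the BSDE, since few paths come close to the edge. On fractal boundaries the answer is also unclear in advance: for $d\ge3$, harmonic measure can have dimension greater than $d-1$ [W], so its concentration cannot be relied on to force large gradients. We are not aware of earlier results that decide the pathwise approximation problem in either setting.

### 1.2 Main Contribution: Geometric Thresholds for Approximability

We take the family of [FK] with reference operator $\Delta$. Fix $x\in D$ and a bounded predictable process $\beta$, and set
$$
X_t=x+\sqrt2\Big(W_t+\int_0^t\beta_s\,ds\Big),\qquad \tau=\inf\{t:X_t\notin D\},
$$
$$
R_t=\exp\Big(\int_0^{t\wedge\tau}\beta_s^\top dW_s+\tfrac12\int_0^{t\wedge\tau}|\beta_s|^2ds\Big).
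$$
The BSDE indexed by the datum $(f_0,g)$ is
$$
Y_t=R_\tau g(X_\tau)+\int_{t\wedge\tau}^\tau\Big[R_s\big(\alpha(X_s,Y_s/R_s)-f_0(X_s)\big)-2Z_s\beta_s+|\beta_s|^2Y_s\Big]ds-\int_{t\wedge\tau}^\tau Z_s\,dW_s. \tag{1}
$$
Under the assumptions of Section 2, we prove four results.

1. **Lipschitz domains with connected boundary.** The best error at a given cost is determined, up to powers, by the $L^1$ regularity of the unit normal. Cost counts both size and the Hölder seminorm of the output gradient (Theorem 1).
2. **$C^1$ domains.** No rate holds on all of them. For finite-rank layers this is a lower bound on size alone (Theorem 2).
3. **Unrectifiable boundaries.** One purely unrectifiable patch forces infinite error, for every bounded $\beta$ (Theorem 3).
4. **The exact threshold for $\beta=0$.** Finite error on all horizons is equivalent to a Lipschitz property of exit times. It then becomes arbitrarily small if the adapter is stopped shortly before exit (Theorem 4).

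The lower bounds all examine the limit of $Z$ at the exit time. On a Lipschitz boundary, this limit reveals the normal, so an accurate network must reproduce the normal. On a purely unrectifiable patch, the PDE gradient along the path can only converge to zero. We show that integrability then contradicts Hopf's lemma.

### 1.3 Organization of Paper

Section 2 gives the assumptions and the results we cite. Section 3 recalls the architecture. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their scope. The proofs are in Section 7.

## 2. Preliminaries

### 2.1 Notation

Write $\varrho(y)=\operatorname{dist}(y,D^c)$. Under $\mathbf P_y$, the process $X$ is Brownian motion with generator $\Delta$, started at $y$. Its killed transition density is $p_t$, its exit law is $\omega^y$, and $\omega=\omega^x$. Set
$$
Sg(y)=\int g\,d\omega^y,\qquad Gh(y)=\mathbf E_y\int_0^\tau h(X_t)\,dt,\qquad v=G1.
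$$
We extend $Gh$ and the Green kernel $G(y,z)$ by zero outside $D$.

Let $\Phi$ be the Newton kernel, with $-\Delta\Phi=\delta_0$, and put $Vh=\Phi*(h\mathbf 1_D)$. Then $Gh-Vh$ is harmonic in $D$, and
$$
\|Vh\|_{C^{1,1/2}(\mathbb R^d)}\le C\|h\|_\infty,\qquad \sup_y\|\nabla G(y,\cdot)\|_{L^1(\mathbb R^d)}\le C. \tag{2}
$$
The second bound holds on every bounded domain [GW].

A set is *purely unrectifiable* if it meets every rotated Lipschitz graph in an $\mathcal H^{d-1}$-null set. Constants $c,C>0$ may depend on the fixed problem and the horizon. In lower bounds they may also depend on the datum used.

### 2.2 Structural Assumptions

The following assumptions hold throughout.

**Assumption 1 (Domain).** The set $D\subset\mathbb R^d$, $d\ge3$, is bounded, open, connected, and regular for the Dirichlet problem.

**Assumption 2 (Nonlinearity and data).** For small $|z|$, $\alpha(y,z)$ is a finite sum $\sum_{j\ge2}\alpha_j(y)z^j$ with $\alpha_j\in C_c^4(\mathbb R^d)$. For a sufficiently small fixed $\delta>0$, the data range over
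$$
\mathcal X=\{(f_0,g):\ \|f_0\|_{W^{1,\infty}(\mathbb R^d)}\le\delta^2,\ \|g\|_{C^3(\mathbb R^d)}\le\delta^2\}.
$$

We use ambient norms because the boundary space in [FK] requires a smooth boundary. A **test datum** is a pair $(f_0,0)\in\mathcal X$ with $f_0\le0$ and $f_0\not\equiv0$ on $D$. Test data with compactly supported sources also belong to the classes of [FK].

Put $\ell=\sup_{y,\,|z|\le\delta}|\partial_z\alpha|$. For small $\delta$ we have $\ell\|v\|_\infty\le\frac12$, and
$$
w\longmapsto Sg+G(\alpha(\cdot,w)-f_0) \tag{3}
$$
is a $\frac12$-contraction from the $\delta$-ball of $C(\overline D)$ into the $\delta/2$-ball. Its fixed point $u\in C^2(D)\cap C(\overline D)$ solves
$$
\Delta u+\alpha(\cdot,u)=f_0\ \text{ in }D,\qquad u=g\ \text{ on }\partial D.
$$
Since $\|u\|_\infty\le C\delta^2$, we may also assume $|\alpha(\cdot,u)|\le\delta^2/2$.

### 2.3 Background on Harmonic Functions

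We use two results that need no boundary regularity.

**(B1)** [SW] If $H$ is harmonic and $q=\frac{d-2}{d-1}$, then $|\nabla H|^q$ is subharmonic. The letter $q$ always denotes this exponent.

**(B2)** [A+, Theorem 1.1] Suppose $E\subset\partial D$, $\mathcal H^{d-1}(E)<\infty$, and $\omega|_E\ll\mathcal H^{d-1}$. Then countably many rotated Lipschitz graphs cover $\omega$-almost all of $E$.

Now let $D$ be Lipschitz with connected boundary, surface measure $\sigma$, and inner unit normal $\nu$. Write $\|\cdot\|_p$ for the norm of $L^p(\sigma)$. For a fixed large aperture $M_0$, set
$$
\mathcal NF(\xi)=\sup\{|F(y)|:\ y\in D,\ |y-\xi|<M_0\varrho(y)\}.
$$

**(B3)** [D1, D2] We have $\omega=k\sigma$, where $k(\xi)=\lim_{t\downarrow0}G(x,\xi+t\nu)/t$ almost everywhere. There are $p_0\in(1,2)$ and $\kappa\in(0,1]$ such that $k\in L^{p_0/(p_0-1)}$, $k^{-\kappa}\in L^1$, and
$$
\|\mathcal N S\phi\|_p\le C\|\phi\|_p\qquad(p_0\le p\le2).
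$$
A harmonic function $F$ with $\mathcal NF\in L^2$ is the Poisson integral of its nontangential limits.

**(B4)** [JK, V] For Lipschitz $\phi$ and $1<p\le2$,
$$
\|\mathcal N\nabla S\phi\|_p\le C(\|\phi\|_p+\|\nabla_{\tan}\phi\|_p).
$$
The tangential part of the nontangential limit of $\nabla S\phi$ is $\nabla_{\tan}\phi$.

**(B5)** [DS] If $\phi_1>0$ is the first Dirichlet eigenfunction, then $p_t(x,\cdot)\ge c_t\phi_1$ for every $t>0$.

Finally, the standard exterior-cone barriers give an $a\in(0,\frac12)$ with
$$
v\le C\varrho^{2a},\qquad \omega^y\big(B(y,2\varrho(y))\big)\ge c. \tag{4}
$$

## 3. The Neural Operator and Its Cost

### 3.1 The PDE Build

We use the architecture of [FK] without domain lifting, as in their construction. Let $(\varphi_n)$ be compactly supported orthonormal tensor wavelets of class $C^4$, including the coarse scaling functions. The input is $(f_0,Sg)\in C(\overline D)^2$. A hidden layer is
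$$
w\longmapsto \operatorname{ReQU}\Big(Aw+\sum_{n,m\in I}C_{nm}\langle\varphi_m,w\rangle_{L^2(D)}\varphi_n+C_0Vw+\sum_{n\in I}b_n\varphi_n\Big)+A'w,
$$
where $\operatorname{ReQU}(t)=\max(t,0)^2$. The readout has the same form without the activation. The depth is $L$, the width is $W$, and $|I|\le N$. The network is **finite-rank** if every convolutional weight $C_0$ is zero.

### 3.2 The BSDE Build

For $\psi\in C^1(D)$ and $t<\tau$, the adapter returns
$$
Y^\psi_t=R_t\psi(X_t),\qquad Z^\psi_t=R_t\big(\sqrt2\,\nabla\psi(X_t)+\psi(X_t)\beta_t^\top\big).
$$

The pair $(Y,Z)=(Y^u,Z^u)$ is the unique admissible solution of (1) in the sense of [FK]. Their change of measure and uniqueness proof use no boundary smoothness. In particular, the stopped process has its $\mathbf P_x$ law under $d\mathbb Q=R_\tau^{-1}d\mathbb P$. For existence, Itô's formula for $u^2$ gives $\mathbf E_x\int_0^\tau|\nabla u(X_t)|^2dt<\infty$, because $u$ and $\Delta u$ are bounded. Hence Itô's formula for $R_tu(X_t)$ extends to $\tau$ and gives (1).

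The error criterion is
$$
\operatorname{Err}_T(\psi,u)=\mathbb E\sup_{t<T\wedge\tau}\big(|Y_t^\psi-Y_t^u|+|Z_t^\psi-Z_t^u|\big).
$$
This is the criterion of [FK] without the endpoint, where $\nabla u$ may be undefined.

A **forward-backwards NO (FBNO)** is a network with outputs $\psi\in C^1(\overline D)$, followed by the adapter. Its *worst-case error* is the supremum of $\operatorname{Err}_T$ over $\mathcal X$. Its **cost** is
$$
\max\Big\{L,\ W,\ N,\ \sup_{\mathcal X}\,[\nabla\psi]_{C^{1/2}(\overline D)}\Big\}.
$$
Let $\mathcal E_T(\Lambda)$ be the infimum of the worst-case errors of FBNOs of cost at most $\Lambda$.

For $\beta=0$, a **stopped FBNO** evaluates $\psi$ and $\nabla\psi$ at $X_{t\wedge\zeta_n}$ instead of $X_t$. Here $\zeta_n=\inf\{t:\varrho(X_t)\le1/n\}$, and $n$ does not depend on the datum.

## 4. Main Results

### 4.1 Lipschitz Domains: When Scaling Is Polynomial

For a Lipschitz domain, define
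$$
m(t)=\inf\big\{\|\nu-n\|_1+t\operatorname{Lip}(n):\ n:\partial D\to\mathbb R^d\text{ Lipschitz}\big\}.
$$

**Theorem 1 (The normal determines the rate).** *Let $D$ be Lipschitz with connected boundary. For every bounded $\beta$ and every $T>0$, there are $c,C>0$ such that, for all large $\Lambda$,*
$$
c\,m(\Lambda^{-3})^{C}\ \le\ \mathcal E_T(\Lambda)+\Lambda^{-1}\ \le\ C\,m(\Lambda^{-c})^{c}. \tag{5}
$$
*Finite-rank networks of bounded width and depth $O(\log\Lambda)$ attain the upper bound. The lower bound already holds at any fixed test datum.*

*In particular, $\mathcal E_T(\Lambda)\to0$. It is bounded by a negative power of $\Lambda$ for large $\Lambda$ if and only if $\nu\in W^{s,1}(\partial D)$ for some $s>0$.*

**Theorem 2 (No rate on $C^1$ domains).** *For every nonincreasing $F:(0,1)\to[1,\infty)$, there is a bounded $C^1$ domain with connected boundary that has the following property. For every bounded $\beta$, every $T>0$, and all sufficiently small $\varepsilon$, each FBNO with worst-case error at most $\varepsilon$ satisfies:*

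1. *If it is finite-rank, then $\max\{L,W,N\}>F(\varepsilon)$, whatever its weights and wavelet indices.*
2. *In general, one of $L$, $W$, $N$, its weight magnitudes, and its wavelet levels exceeds $F(\varepsilon)$.*

### 4.2 Arbitrary Domains: When the Error Is Finite

**Theorem 3 (One unrectifiable patch forces infinite error).** *Suppose that $B\cap\partial D$ is nonempty and purely unrectifiable for some open ball $B$. Then, for every bounded $\beta$, every test datum, and every $T>0$,*
$$
\mathbb E\sup_{t<T\wedge\tau}|Z_t|^p=\infty\qquad\text{for all }p>\frac{d-2}{d-1}.
$$
*In particular, every approximation with an integrable supremum, including every FBNO, has infinite error.*

Let $\tau^y$ be the exit time of $X^y=y+\sqrt2W$. All starting points use the same Brownian path.

**Theorem 4 (The exact threshold).** *For $\beta=0$, the following are equivalent.*

- **(a)** *For every $T>0$, $\ \mathbb E|\tau^y\wedge T-\tau^x\wedge T|=O(|y-x|)$ as $y\to x$.*
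- **(b)** *For every $T>0$, the single datum $(-\delta^2,0)$ satisfies $\mathbb E\sup_{t<T\wedge\tau}|Z_t|<\infty$.*
- **(c)** *For every $T>0$, some FBNO has finite worst-case error.*
- **(d)** *For every $T,\varepsilon>0$, some stopped FBNO has worst-case error at most $\varepsilon$.*

Theorems 1 and 4 show, as a by-product, that (a) holds on every Lipschitz domain with connected boundary.

## 5. Examples: When Polynomial Scaling Holds and When It Fails

**Example 1 (Corners and edges).** The normal of a convex domain or a Lipschitz polytope has bounded variation in charts. The normal of a $C^{1,s}$ domain is Hölder continuous. Theorem 1 gives polynomial scaling in all these cases, provided the boundary is connected.

**Example 2 (The first moment cannot be raised).** Let $D$ be the product of $(0,1)^{d-2}$ with a circular sector of angle $\vartheta\in(\pi,2\pi)$, and let $\beta=0$. The normal is piecewise smooth, so polynomial scaling holds.

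Separation of variables gives $\partial_\nu\phi_1\asymp r^{\pi/\vartheta-1}$ near the middle of the re-entrant edge, where $r$ is the distance to the edge. By (B5), $G(x,\cdot)\ge c\phi_1$, so $k\ge cr^{\pi/\vartheta-1}$ there. For a test datum, (10) below gives
$$
\mathbb E\sup_{t<T\wedge\tau}|Z_t|^p\ge c\int k^{1+p}\,d\sigma=\infty\qquad\text{for }p\ge\frac{\pi}{\vartheta-\pi}.
$$
At $\vartheta=3\pi/2$, every FBNO therefore has infinite mean-square supremum error. Letting $\vartheta\uparrow2\pi$ shows that Theorem 1 fails for every moment $p>1$.

**Example 3 (Snowflakes).** Let $D$ be the product of the von Koch snowflake domain with $(0,1)^{d-2}$. The Koch curve has zero area and meets each rectifiable curve in zero length. By slicing, the lateral boundary of $D$ is purely unrectifiable, so Theorem 3 applies.

## 6. Discussion

### 6.1 Relation to the Smooth Theory

Our lower bounds do not contradict [FK], whose deterministic premise is verified on smooth domains. Example 2 shows that their stochastic conclusion can survive when that premise fails. It also shows that their first-moment criterion is the strongest moment criterion that works on all the domains of Theorem 1.

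The upper bound in Theorem 1 uses only the $C^{1,1/2}$ norm of $g$. On smooth domains it therefore also covers the boundary data of [FK].

### 6.2 Scope

We treat only the reference operator $\Delta$, and we do not optimize the exponents in (5). The necessity in Theorem 1 concerns cost, not parameter count alone. Theorem 2 leaves open convolutional networks with unrestricted weights or wavelet levels. In Theorem 4, we do not characterize the domains on which stopping the adapter is unnecessary.

## 7. Proofs

### 7.1 Technical Lemmata

For $\psi\in C^1(D)$, put
$$
\psi_T^*=\sup_{t<T\wedge\tau}(|\psi|+|\nabla\psi|)(X_t),\qquad \psi_T^\sharp=\sup_{t<T\wedge\tau}(|Y_t^\psi|+|Z_t^\psi|).
$$

**Lemma 1 (Removing the factor).** *For $0<p<p'<\infty$,*
$$
\|\psi_T^\sharp\|_{L^p(\mathbb P)}\le C\|\psi_T^*\|_{L^{p'}(\mathbf P_x)},\qquad \|\psi_T^*\|_{L^p(\mathbf P_x)}\le C\|\psi_T^\sharp\|_{L^{p'}(\mathbb P)}.
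$$

*Proof.* Since $\beta$ is bounded, $c(\inf_{t\le T}R_t)\psi_T^*\le\psi_T^\sharp\le C(\sup_{t\le T}R_t)\psi_T^*$. On $\mathcal F_T$ we have $d\mathbb P/d\mathbb Q=R_T$. Both $\sup_{t\le T}R_t$ and $\sup_{t\le T}R_t^{-1}$ have all moments under both measures. Apply Hölder's inequality. ∎

**Lemma 2 (Test data).** *For a test datum, $u>0$ and $(\Delta-\ell)u\le0$ in $D$. Near $\partial D$ we have $\int_0^Tp_t(x,\cdot)\,dt\le C_Tu$.*

*Proof.* On $\{u<0\}$ we have $-\Delta(-u)\le\ell\|u^-\|_\infty$. The maximum principle gives $\|u^-\|_\infty\le\ell\|v\|_\infty\|u^-\|_\infty$, so $u\ge0$. Thus $(\Delta-\ell)u\le0$, and the strong maximum principle gives $u>0$.

The function $\int_0^\infty e^{-\ell t}p_t(x,\cdot)\,dt$ is annihilated by $\Delta-\ell$ away from $x$ and vanishes on $\partial D$. By the maximum principle, it is at most $Cu$ outside a small ball about $x$. ∎

**Lemma 3 (Realizing a smoothed solution).** *Let $\mathcal Ku(y)=\int_D K(y,z)u(z)\,dz$, where $\|K\|_{C^2(\mathbb R^{2d})}\le M$. For $0<\eta<1$, there is a finite-rank network of bounded width and depth $O(\log(2/\eta))$ whose outputs extend to $\mathbb R^d$ and satisfy*
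$$
\|\psi-\mathcal Ku\|_{C^1}\le CM\eta,\qquad \|\psi\|_{C^2}\le CM
$$
*uniformly over $\mathcal X$. If $D$ is Lipschitz, then $N\le C\eta^{-C}$.*

*Proof.* If $|h|\le1$, then $|Gh|\le v$ and $|\nabla Gh|\le C/\varrho$. Distinguishing the cases $\varrho\ge2\sqrt t$ and $\varrho<2\sqrt t$ gives the common modulus of continuity
$$
\varpi(t)=C\sqrt t+2\sup_{\varrho\le3\sqrt t}v\qquad(t\le1). \tag{6}
$$
It tends to zero. By (4), it does so at a power rate when $D$ is Lipschitz.

Let $P$ be the wavelet projection at scale $2^{-j}$. Its kernel is symmetric, reproduces affine functions, and is supported within $C2^{-j}$ of the diagonal. Its derivatives of order $i\le2$ are $O(2^{j(d+i)})$. Writing $PGP-G=(P-I)GP+G(P-I)$ and using (6) and (2), we get
$$
\|PGP-G\|_{L^\infty\to L^\infty}\le C\varpi(C2^{-j})+C2^{-j}.
$$
On $D\times D$, the kernel of $PGP$ uses $N\le C2^{jd}$ wavelets.

In (3), replace $G$ by $PGP$ and each coefficient $\alpha_i$ by $P\alpha_i$. Choose $j$ so that $2^{-j}\le\eta$ and the map changes by at most $\min(\eta,\delta/2)$ on the $\delta$-ball. Its iterates from zero stay in that ball. After $J=O(\log(2/\eta))$ steps they satisfy $\|u_J-u\|_\infty\le3\eta$.

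Each step is realized exactly by boundedly many layers of bounded width. This is the algebraic construction of [FK, Proposition "Explicit layers"], with zero convolutional weights. It uses only the identity $\operatorname{ReQU}(t)+\operatorname{ReQU}(-t)=t^2$ and the reproduction of constants.

For the readout, apply the kernel $K_j=(P\otimes P)K$ to $u_J$. Taylor's formula gives $\|K_j-K\|_{C^1}\le CM2^{-j}$ and $\|K_j\|_{C^2}\le CM$. These imply both estimates. ∎

### 7.2 Proof of Theorem 1

The function $m$ is bounded, nondecreasing and concave, and $m(0+)=0$. Since $\nu$ is not constant, $m(1)>0$. Thus $m(t)\ge ct$ for $t\le1$.

Let $\pi$ denote the nearest-point projection onto the closed unit ball. Composing with $\pi$, we may require $|n|\le1$ in the definition of $m$. Fix $p\in(p_0,2)$.

#### 7.2.1 The Upper Bound

**Lemma 4 (From cones to paths).** *For $\psi\in C^1(D)$,*
$$
\operatorname{Err}_T(\psi,u)\le C\big(\|\psi-u\|_\infty+\|\mathcal N\nabla(\psi-u)\|_p\big).
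$$

*Proof.* We use the stopping argument of [BGS]. Let $F=\nabla(\psi-u)$. If $|F(y)|>s$, then $\mathcal NF>s$ on $\partial D\cap B(y,2\varrho(y))$. The strong Markov property and (4) give
$$
\mathbf P_x\Big(\sup_{t<\tau}|F(X_t)|>s\Big)\le C\omega(\mathcal NF>s).
$$
By (B3) and Hölder's inequality, $\|\mathcal NF\|_{L^{p/p_0}(\omega)}\le C\|\mathcal NF\|_p$. Since $p/p_0>1$, Lemma 1 applies. ∎

We next smooth $u$ by translating it inward. Choose a finite smooth partition of unity $(\chi_i)$ near $\overline D$, vectors $e_i$ with $|e_i|\le1$, and $c_0,r_0>0$, such that
$$
\varrho(y+te_i)\ge2c_0(\varrho(y)+t)\qquad(y\in\overline D\cap\operatorname{supp}\chi_i,\ 0\le t\le r_0). \tag{7}
$$
Here $e_i$ is the vertical direction in a boundary chart, and is zero for the interior piece. We take $M_0>\max(2,1/c_0)$.

Let $\rho_s$ be a radial mollifier supported in $B(0,s)$, and set
$$
\mathcal K_ru(y)=\sum_i\chi_i(y)\int_D\rho_{c_0r}(y+re_i-z)u(z)\,dz.
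$$

**Proposition 5 (Smoothing).** *Uniformly over $\mathcal X$, for small $r$,*
$$
\|\mathcal K_ru-u\|_\infty+\|\mathcal N\nabla(\mathcal K_ru-u)\|_p\le C\,m(r^a)^{1/p-1/2}.
$$

*Proof. Step 1: reduction to tangential derivatives.* Put $h=\alpha(\cdot,u)-f_0$, $\gamma=g-Vh$, and $H=S\gamma$, so that $u=Vh+H$. By (2), $Vh$ and $\gamma$ are bounded in $C^{1,1/2}$. Hence $\|\mathcal K_rVh-Vh\|_{C^1(\overline D)}\le Cr^{1/2}$.

By (4),
$$
\int|\eta-y|\,d\omega^y(\eta)\le(2d\,v(y))^{1/2}\le C\varrho(y)^a. \tag{8}
$$
Thus $|H-\gamma|\le C\varrho^a$, and interior estimates give $|\nabla^jH|\le C\varrho^{a-j}$ for $j=1,2$.

The mean-value property gives
$$
w:=\mathcal K_rH-H=\sum_i\chi_iH_i,\qquad H_i=H(\cdot+re_i)-H.
$$
Integrating along the segments in (7), we obtain on $D\cap\operatorname{supp}\chi_i$
$$
|H_i|\le Cr^a,\qquad |\nabla H_i|\le C\int_0^r(\varrho+t)^{a-2}dt\le Cr^{a/2}\varrho^{a/2-1}.
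$$
Each $H_i$ is harmonic, so $|\Delta w|\le Cr^{a/2}\varrho^{a/2-1}$.

In a Lipschitz domain, $\int_{D\cap B(y,t)}\varrho^{a/2-1}\le Ct^{d-1+a/2}$ for all $y$ and $t$. Summing over dyadic annuli shows that $V\Delta w\in C^1(\mathbb R^d)$, with norm at most $Cr^{a/2}$.

The function $w+V\Delta w$ is harmonic in $D$, continuous on $\overline D$, and has Lipschitz boundary values. Write $\Pi_\xi=I-\nu(\xi)\otimes\nu(\xi)$. Then (B4) gives
$$
\|\mathcal N\nabla w\|_p\le Cr^{a/2}+C\sum_i\big\|\chi_i\,\Pi\big(\nabla H(\cdot+re_i)-\nabla\gamma\big)\big\|_p. \tag{9}
$$

*Step 2: the oscillation of the normal.* By (B3) and (B4),
$$
\nabla H=S(\nabla\gamma+\lambda\nu)
$$
for a scalar function $\lambda$ with $\|\lambda\|_2\le C$. The unknown function $\lambda$ enters (9) only through $\lambda(\eta)\Pi_\xi\nu(\eta)$, and
$$
|\Pi_\xi\nu(\eta)|\le\min\{1,|\nu(\eta)-\nu(\xi)|\}.
$$

Fix $M>0$ and a Lipschitz field $n$ with $|n|\le1$. Put $b=|\nu-n|$. For $\xi\in\partial D\cap\operatorname{supp}\chi_i$ and $z=\xi+re_i$, estimate (8) yields
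$$
\big|\Pi_\xi(\nabla H(z)-\nabla\gamma(\xi))\big|\le Cr^{a/2}+S\big(|\lambda|\mathbf 1_{|\lambda|>M}\big)(z)+M\big(Sb(z)+b(\xi)+Cr^a\operatorname{Lip}(n)\big).
$$
The point $z$ lies in the cone at $\xi$. So (B3) bounds the two Poisson integrals in $L^p$ by constant multiples of
$$
\|\lambda\mathbf 1_{|\lambda|>M}\|_p\le CM^{1-2/p}\qquad\text{and}\qquad\|b\|_p\le2\|b\|_1^{1/p}.
$$
After optimizing over $n$, the right side of (9) is at most
$$
C\big(r^{a/2}+M^{1-2/p}+M\,m(r^a)^{1/p}\big).
$$
Take $M=m(r^a)^{-1/2}$ and use $r^a\le Cm(r^a)$. ∎

The kernel of $\mathcal K_r$ has $C^2$ norm $O(r^{-d-2})$. Apply Lemma 3 with $\eta=r^{d+3}$. The resulting FBNO has cost at most $Cr^{-C}$. By Lemma 4 and Proposition 5, its error is at most $Cm(r^a)^{1/p-1/2}$. Taking $r$ to be a small negative power of $\Lambda$ proves the upper bound in (5).

#### 7.2.2 The Lower Bound

**Lemma 6 (An accurate output reveals the normal).** *Fix a test datum. There is a function $\lambda$ on $\partial D$ such that*
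$$
\lim_{t\uparrow\tau}\nabla u(X_t)=(\lambda\nu)(X_\tau)\ \ \mathbf P_x\text{-a.s.},\qquad \lambda\ge c_1k\ \ \text{a.e.},\qquad \mathbf P_x(X_\tau\in\cdot\,,\ \tau\le T)\ge c\,\omega. \tag{10}
$$
*If $\psi\in C^1(\overline D)$ and $\operatorname{Err}_T(\psi,u)\le\varepsilon\le1$, then*
$$
n_\psi=\pi\big(\nabla\psi/(c_1\varepsilon^{1/8})\big)\qquad\text{satisfies}\qquad\|n_\psi-\nu\|_1\le C\varepsilon^{\kappa/8}. \tag{11}
$$

*Proof.* Use the notation of Proposition 5. Now $\gamma=-Vh$, so $\nabla u=-\nabla\gamma+S(\nabla\gamma+\lambda\nu)$. This has nontangential limit $\lambda\nu$. Martingale convergence gives the same limit along the path.

Lemma 2 and (B5) give $u\ge c\phi_1$ near $\partial D$. Since $\phi_1$ is positive and superharmonic, also $\phi_1\ge cG(x,\cdot)$ there. Taking normal derivatives gives $\lambda\ge c_1k$.

For a Borel set $E\subset\partial D$, put $h_E(y)=\omega^y(E)$. Then
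$$
\mathbf P_y(X_\tau\in E,\ \tau\le t)=h_E(y)-\int p_t(y,z)h_E(z)\,dz.
$$
Let $\lambda_1$ be the first Dirichlet eigenvalue. The Markov property at $T/2$ and (B5) give
$$
\mathbf P_x(X_\tau\in E,\ \tau\le T)\ge c\,(1-e^{-\lambda_1T/2})\int\phi_1h_E\ge c'h_E(x).
$$
The last step is the mean-value property. This proves (10).

By (10) and Lemma 1,
$$
\int|\nabla\psi-\lambda\nu|^{1/2}k\,d\sigma\le C\varepsilon^{1/2}.
$$
Put $s=\varepsilon^{1/8}$. Since $k^{-\kappa}\in L^1$, the inequalities $k\ge s$ and $|\nabla\psi-\lambda\nu|\le s^2$ both hold outside a set of measure $C(s^\kappa+s^2)$. Where they hold, $\pi(\lambda\nu/(c_1s))=\nu$, and hence $|n_\psi-\nu|\le s/c_1$. This proves (11). ∎

Suppose that $[\nabla\psi]_{C^{1/2}}\le\Lambda$, and put $\varepsilon=\operatorname{Err}_T(\psi,u)+\Lambda^{-1}$. We may assume $\varepsilon\le1$. With $s=\varepsilon^{1/8}$, we have $[n_\psi]_{C^{1/2}}\le C\Lambda/s$.

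Extend $n_\psi$ boundedly to $\mathbb R^d$ with a comparable seminorm, and mollify at scale $s^4\Lambda^{-2}$. This changes it by at most $Cs$ and gives Lipschitz constant at most $C\Lambda^2s^{-4}\le C\Lambda^{5/2}$. Therefore
$$
m(\Lambda^{-3})\le C\varepsilon^{\kappa/8}+C\Lambda^{-1/2}\le C\varepsilon^{\kappa/8}.
$$
This is the lower bound in (5).

It remains to relate $m$ to Sobolev regularity. If $\nu\in W^{s,1}$ with $0<s<1$, mollification in charts gives $m(t)\le C(r^s+t/r)$ for small $r$. So $m$ decays at a power rate. Conversely,
$$
r^{1-d}\iint_{|\xi-\eta|<r}|\nu(\xi)-\nu(\eta)|\,d\sigma\,d\sigma\le Cm(r).
$$
If $m(r)=O(r^s)$, dyadic summation gives $\nu\in W^{s',1}$ for $0<s'<s$. ∎

### 7.3 Proof of Theorem 2

Put $\varepsilon_j=2^{-j^2}$ and $F_j=\lceil F(\varepsilon_{j+1})\rceil$.

*The domain.* For each $j\ge1$, divide $[2^{-j},2^{1-j}]$ into $k_j$ cells of length $l_j=2^{-j}/k_j$. Fix $\chi\in C_c^\infty((0,1);[0,1])$ equal to one on $[\frac13,\frac23]$. On a cell with rescaled coordinate $s\in[0,1]$, define
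$$
\Psi=2^{-j}l_j\,\chi(s)\sin(6\pi s+\theta),
$$
where each cell has its own phase $\theta$. Set $\Psi=0$ elsewhere. Since $|\Psi'|\le C2^{-j}$ on the $j$th interval, $\Psi\in C^1(\mathbb R)$.

Start with a large smooth convex domain with a flat bottom face. Replace part of that face by the graph of $\Psi(y_1)$ times a cutoff in $(y_2,\dots,y_{d-1})$ equal to one on $[0,1]^{d-2}$. Every resulting domain is $C^1$ and lies in one fixed ball.

Let $\Sigma_j$ be the part of the graph over the middle thirds of the cells of generation $j$, times $[0,1]^{d-2}$. We measure fractions of $\Sigma_j$ by projected area; its total projected area is $2^{-j}/3$. On $\Sigma_j$ we have $|\nu_1|\asymp2^{-j}|\cos(6\pi s+\theta)|$.

*Two bounds independent of the domain.* First, choose $J_j$ so that the supports of any $F_j$ wavelets of level greater than $J_j$ have total projected area at most $2^{-j}/300$.

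Consider all pointwise ReQU networks with skip connections, of depth and width at most $F_j$, whose biases are linear combinations of the wavelets of level at most $J_j$ that meet the fixed ball. Let $\mathcal C_j$ be the class of sets $\{\partial_1\psi>0\}$ generated by their outputs at zero input. Membership is a semialgebraic condition on the weights and finitely many values $\varphi_n(y)$, $\partial_1\varphi_n(y)$. Hence $\mathcal C_j$ has finite VC dimension $d_j$ [GJ].

Second, suppose all the quantities in assertion 2 are at most $F_j$, and the input is $(f_0,0)$ with $\|f_0\|_{C^2}\le1$. Since ReQU has a Lipschitz derivative, (2) and induction over the layers give $[\nabla\psi]_{C^{1/2}}\le\Theta_j$. The constant $\Theta_j$ does not depend on the cells or phases.

*Choice of cells and phases.* Choose $k_j$ so large that
$$
\Theta_j\,l_j^{1/2}\le\varepsilon_j,\qquad (k_j+1)^{d_j}e^{-k_j/8}<\tfrac12.
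$$
We use the standard random-label argument. Give the cells independent uniform phases, and sample one point of $\Sigma_j$ uniformly over each cell. Given the sine of a uniform phase, the sign of its cosine is a fair coin. Thus, given the sampled points in $\mathbb R^d$, their signs of $\nu_1$ are independent fair coins.

By Sauer's lemma and Hoeffding's inequality, with probability greater than $\frac12$ no set in $\mathcal C_j$ classifies three quarters of these signs correctly. Fix phases for which this remains true over the sampling. Markov's inequality then shows that
$$
\text{no set in }\mathcal C_j\text{ agrees with }\{\nu_1>0\}\text{ on }98\%\text{ of }\Sigma_j. \tag{12}
$$

*Conclusion.* Fix a test datum with $f_0\in C_c^\infty(D)$ and $\|f_0\|_{C^2}\le1$. Suppose an FBNO has error at most $\varepsilon\in(\varepsilon_{j+1},\varepsilon_j]$, so that $F(\varepsilon)\le F_j$. Applying (11) with $\varepsilon_j$ gives
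$$
\|n_\psi-\nu\|_1=o(4^{-j}). \tag{13}
$$
The field $n_\psi$ is a positive multiple of $\nabla\psi$. For large $j$, the set $\{\partial_1\psi>0\}$ therefore agrees with $\{\nu_1>0\}$ on $99\%$ of $\Sigma_j$.

Suppose the network is finite-rank and $L,W,N\le F_j$. At the fixed datum, its nonlocal terms act as biases. Its input vanishes near $\partial D$, and its wavelets of level greater than $J_j$ affect at most $1\%$ of $\Sigma_j$. Deleting them produces a set in $\mathcal C_j$ that contradicts (12). This proves assertion 1.

Suppose instead that all the quantities in assertion 2 are at most $F_j$. Pair the points of $\Sigma_j$ that lie half a period apart. The values of $\nu_1$ at paired points are opposite. Those of $n_\psi$ differ by at most $C\varepsilon_j^{-1/8}\Theta_jl_j^{1/2}\le C\varepsilon_j^{7/8}$. Integrating gives
$$
c\,4^{-j}\le\|n_\psi-\nu\|_1+C\varepsilon_j^{7/8},
$$
which contradicts (13) for large $j$. ∎

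### 7.4 Proof of Theorem 3

From now on, $D$ need only satisfy Assumption 1.

**Lemma 7 (A nonzero limit forces rectifiability).** *Fix a test datum and an open ball $B$. Suppose that, with positive $\mathbf P_x$-probability, $X_\tau\in B$ and $\nabla u(X_t)$ has a finite nonzero limit as $t\uparrow\tau$. Then $B\cap\partial D$ is not purely unrectifiable.*

*Proof.* For suitable $T,b>0$, the event
$$
A=\Big\{\tau\le T,\ X_\tau\in B,\ \sup_{t<\tau}|\nabla u(X_t)|<1/b,\ \liminf_{t\uparrow\tau}|\nabla u(X_t)|>b\Big\}
$$
has positive probability. Put $\mu=\mathbf P_x(A,\,X_\tau\in\cdot)$, so that $\mu\le\omega$.

*Step 1: $\mu\ll\mathcal H^{d-1}$.* Let $\chi\ge0$ be smooth, equal to one on $[0,1]$, and zero on $[2,\infty)$. For $\xi\in\partial D$ and small $r$, set
$$
F(y)=\chi(|y-\xi|/r)\,\chi(u(y)/r).
$$
Then $F(x)=0$. Wherever $|\nabla u|\le1/b$, we have $|\Delta F|\le Cr^{-2}\mathbf 1_{\{|y-\xi|\le2r,\ u\le2r\}}$.

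Apply Itô's formula until $T\wedge\tau$, or until $|\nabla u|$ first reaches $1/b$ if this is earlier. On $A$ this time equals $\tau$. Lemma 2 gives
$$
\mu(B(\xi,r))\le Cr^{-2}\int_{D\cap B(\xi,2r)\cap\{u\le2r\}}u\,dy\le Cr^{d-1}.
$$

*Step 2: for large $K$, $\mu$ charges the set*
$$
E_K=\Big\{\xi\in\partial D:\ \limsup_{y\to\xi}\frac{u(y)}{|y-\xi|}\ge K^{-2}\Big\}.
$$
For small $s$, let $\theta_s$ be the first time at which $u(X)=s$. Let $\theta_s'$ be the first time from $\theta_s$ onward at which $X$ exits, $|\nabla u(X)|\le b$, or $u(X)\ge Ks$.

Between these times, $\Delta(u^2)\ge2b^2-CKs\ge b^2$. For small $s$, Itô's formula therefore gives
$$
\mathbf E_x(\theta_s'-\theta_s)\le K^2s^2/b^2,\qquad \mathbf E_xu(X_{\theta_s'})\le s+CK^2s^2/b^2\le2s.
$$
Consequently,
$$
\mathbf P_x\big(u(X_{\theta_s'})\ge Ks\big)\le\frac2K,\qquad \mathbf P_x\big(|X_{\theta_s'}-X_{\theta_s}|>K^2s\big)\le\frac{2d}{b^2K^2}.
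$$
As $s\downarrow0$ we have $\theta_s\uparrow\tau$. On $A$, the gradient therefore eventually exceeds $b$ throughout $[\theta_s,\tau)$. For large $K$ it follows that
$$
\liminf_{s\downarrow0}\mathbf P_x\big(A,\ |X_\tau-X_{\theta_s}|\le K^2s\big)>0.
$$
By the reverse Fatou lemma, these events occur for infinitely many $s=1/n$ with positive probability. Whenever they do, $X_\tau\in E_K$.

*Step 3: $\mathcal H^{d-1}(E_K)<\infty$.* Extend $u$ by zero and put $M=\sup_D|\Delta u|/(2d)$. For $\xi\in\partial D$, the function $w_\xi=u+M|\cdot-\xi|^2$ is continuous and nonnegative. It is subharmonic in $D$. It also satisfies the sub-mean-value inequality outside $D$, where $u$ attains its minimum. So it is subharmonic on $\mathbb R^d$.

Its Riesz measure $\mu_0=\Delta w_\xi$ is locally finite and independent of $\xi$. Since $w_\xi(\xi)=0$, Jensen's formula and the Poisson bound give
$$
\sup_{B(\xi,r/2)}w_\xi\le C\int_0^r\frac{\mu_0(B(\xi,t))}{t^{d-1}}\,dt.
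$$
Thus $\mu_0$ has upper $(d-1)$-density at least $cK^{-2}$ on $E_K$. The density theorem [M, Theorem 6.9] gives $\mathcal H^{d-1}(E_K)\le CK^2\mu_0(\partial D)<\infty$.

Finally, let $E=E_K\cap B\cap\{d\mu/d\omega>0\}$. Then $\omega(E)>0$, $\mathcal H^{d-1}(E)<\infty$, and $\omega|_E\ll\mu\ll\mathcal H^{d-1}$. By (B2), some Lipschitz graph meets $E$ in positive harmonic measure, and hence in positive $\mathcal H^{d-1}$-measure. ∎

*Completion of the proof.* Shrinking $B$, assume $B=B(\xi_0,4r)$ with $\xi_0\in\partial D$. The supremum of $|Y|$ on $[0,T]$ has all moments. By Lemma 1, it suffices to derive a contradiction from
$$
\mathbf E_x(u_T^*)^q<\infty. \tag{14}
$$

Write $u=Vh+H$, with $h=-\Delta u$ bounded and $H$ harmonic. By (14), the continuous local martingale $\nabla H(X_t)$ has bounded paths on $[0,T\wedge\tau)$. It therefore converges at the endpoint. Lemma 7 now shows that
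$$
\nabla u(X_t)\to0\ \text{ as }t\uparrow\tau,\quad\text{a.s. on }\{\tau\le T,\ X_\tau\in B\}. \tag{15}
$$
Since $p_{T/2}(x,\cdot)>0$, the Markov property gives (14) and (15) under $\mathbf P_z$, with horizon $T/2$, for almost every $z\in D$.

Take such a point $z\in B(\xi_0,3r)$. For $0<s<r$, let $\theta$ be the minimum of $T/2$ and the exit time from $B(z,s)$. The field
$$
\nabla u(y)-\big(\nabla Vh(y)-\nabla Vh(z)\big)
$$
is the gradient of a harmonic function of $y$. By (B1) and (14), the $q$th power of its norm along $X$ is a submartingale with an integrable supremum. Optional stopping, (2) and (15) give
$$
|\nabla u(z)|^q\le\mathbf E_z\big[|\nabla u(X_\theta)|^q;\ \theta<\tau\big]+C\,\mathbf E_z|X_{\theta\wedge\tau}-z|^{q/2}. \tag{16}
$$
The last term is at most $Cv(z)^{q/4}$.

We use (16) twice. First, the law of $X_\theta$ is bounded by the uniform probability on $\partial B(z,s)$ plus $CT^{-d/2}$ times Lebesgue measure. Also $|\nabla u|^q\in L^1(D)$ by (2). Averaging (16) over $s\in(r/2,r)$ shows that $\nabla u$ is bounded on $D\cap B(\xi_0,3r)$.

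Second, take $s=r/2$ and $z\in D\cap B(\xi_0,2r)$. Markov's inequality gives
$$
\mathbf P_z(\theta<\tau)\le\frac{2v(z)}{T}+\frac{2d\,v(z)}{s^2}.
$$
Hence $|\nabla u(z)|^q\le C(v(z)+v(z)^{q/4})$. By continuity, this holds at every such $z$. Thus $\nabla u$ tends to zero at $\partial D$ within $B(\xi_0,2r)$.

Choose a point of $D\cap B(\xi_0,r/2)$ and the largest ball about it contained in $D$. This ball touches $\partial D$ inside $B(\xi_0,r)$. By Lemma 2 and Hopf's lemma, $u$ grows at least linearly along the radius from the touching point. This contradicts $\nabla u\to0$. ∎

### 7.5 Proof of Theorem 4

Each of (c) and (d) implies (b), because an output in $C^1(\overline D)$ has a bounded gradient.

#### 7.5.1 From the BSDE to Exit Times: (b) ⇒ (a)

For the datum $(-\delta^2,0)$, put $U=2u/\delta^2$. Then $-\Delta U\ge1$ and $U>0$ in $D$. Define
$$
A_T(y)=\mathbf E_y\sup_{t<T\wedge\tau}|\nabla U(X_t)|.
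$$
Fix $B_0=B(x,2r)\Subset D$, and let $\bar A_T$ be the average of $A_T$ on $\partial B_0$. From the centre, the exit time and exit point of $B_0$ are independent. The strong Markov property gives $\bar A_T\le CA_{T+1}(x)<\infty$. For $y\in B(x,r)$, it also gives
$$
A_T(y)\le\sup_{B_0}|\nabla U|+C\bar A_T=:A.
$$

For small $s>0$, let $\tau_s^y$ be the first time at which $U(X^y)=s$. Take nearby points $y,z\in B(x,r)$, and put $\theta=\tau_s^y\wedge\tau_s^z$.

Since $-\Delta U\ge1$, the expected time to reach level $s$ from a point $w\in\{U\ge s\}$ is at most $U(w)-s$. At time $\theta$, one of the two processes is at that level. Hence
$$
\mathbb E|\tau_s^y\wedge T-\tau_s^z\wedge T|\le\mathbb E\big[|U(X_\theta^y)-U(X_\theta^z)|;\ \theta<T\big]\le A|y-z|+C_s|y-z|^2.
$$
The last inequality is Taylor's formula near the compact set $\{U\ge s\}$.

Subdividing the segment from $x$ to $y$ into shorter and shorter pieces removes the quadratic term. Now let $s\downarrow0$. Since $\tau_s^y\uparrow\tau^y$, we obtain (a) with constant $A$.

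#### 7.5.2 From Exit Times to the Whole Family: (a) ⇒ (c), (d)

**Lemma 8.** *Under (a), every bounded Borel function $h$ satisfies $\mathbb E(Gh)_T^*\le C_T\|h\|_\infty$. Moreover, $\nabla Gh(X_t)$ converges almost surely as $t\uparrow T\wedge\tau$.*

*Proof.* Assume $|h|\le1$, and put $H=Gh-Vh$. Fix $n$ with $1/n<\varrho(x)$ and a vector $e$ with $|e|<1/n$. Then $\theta=T\wedge\tau^x\wedge\tau^{x+e}$ is at least $T\wedge\zeta_n$.

The process $H(X_t+e)-H(X_t)$ is a bounded martingale until $\theta$. By (2),
$$
\mathbb E|H(X_{T\wedge\zeta_n}+e)-H(X_{T\wedge\zeta_n})|\le C|e|+\mathbb E|Gh(X_\theta+e)-Gh(X_\theta)|. \tag{17}
$$
The event $\{\theta=T\}$ contributes at most $CT^{-d/2}|e|\,\|\nabla Gh\|_{L^1}\le C_T|e|$ to the last expectation.

On $\{\theta<T\}$, one of the two points lies on $\partial D$. If $w$ is the other point, the difference is at most
$$
v(w)\le\mathbf E_w[\tau\wedge1]+\|v\|_\infty\mathbf P_w(\tau>1)\le(1+\|v\|_\infty)\,\mathbf E_w[\tau\wedge1].
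$$
By the strong Markov property and (a), this event contributes at most
$$
C\,\mathbb E|\tau^{x+e}\wedge(T+1)-\tau^x\wedge(T+1)|=O(|e|).
$$

Divide (17) by $|e|$ and let $e\to0$ along the coordinate axes. This gives $\mathbb E|\nabla H(X_{T\wedge\zeta_n})|\le C_T$, uniformly in $n$ and $h$.

An $L^1$ bound alone does not control the supremum of a martingale. Here, however, (B1) makes $|\nabla H(X_{t\wedge\zeta_n})|^q$ a submartingale. Doob's inequality with exponent $1/q>1$ gives
$$
\mathbb E\sup_{t\le T\wedge\zeta_n}|\nabla H(X_t)|\le(1-q)^{-1/q}C_T.
$$
Let $n\to\infty$ and use (2). The convergence assertion follows from martingale convergence and the continuity of $\nabla Vh$. ∎

Every solution has the form $u=g+Gh$, where $h=\Delta g+\alpha(\cdot,u)-f_0$. These functions $h$ are uniformly bounded. By Lemma 8, the zero network has finite worst-case error, which proves (c).

For (d), define the seminorms
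$$
O_n(\psi)=\mathbb E\sup_{t<T\wedge\tau}\Big(|\psi(X_t)-\psi(X_{t\wedge\zeta_n})|+|\nabla\psi(X_t)-\nabla\psi(X_{t\wedge\zeta_n})|\Big).
$$
Lemma 8 and dominated convergence give $O_n(Gh)\to0$ for each $h$, together with the bound $O_n(Gh)\le2C_T\|h\|_\infty$.

By (6) and Assumption 2, the functions $h$ arising from $\mathcal X$ are equicontinuous. They form a relatively compact subset of $C(\overline D)$, so the convergence is uniform over them. Also $O_n(g)\to0$ uniformly, since $g$ and $\nabla g$ are uniformly Lipschitz. Hence $\sup_{\mathcal X}O_n(u)\le\varepsilon/4$ for some $n$ with $1/n<\varrho(x)$.

The solutions are uniformly bounded in $C^{1,1/2}$ on compact subsets of $D$. Mollification and Lemma 3 therefore give one network with
$$
\|\psi-u\|_{C^1(\{\varrho\ge1/n\})}\le\varepsilon/4
$$
for all data. Stopped at $\zeta_n$, it has worst-case error at most $\sqrt2\,\varepsilon/2<\varepsilon$. ∎
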